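\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\acc}{\mathit{acc}}

\title{A Short Proof of Parameter Synthesis for Timed Automata with One
Parametric Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Parameter synthesis asks for all parameter valuations under which a
parametric timed automaton satisfies a reachability or safety property. Dai,
Chen, Liu, Xia, Zhan and Larsen state that this problem is solvable when only
one clock is compared with parameters. We give a short, self-contained proof.
In discrete time, one identity between relations on a finite set and the
pigeonhole principle yield a quantifier-free formula for the feasible region.
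The automaton may have any number of further clocks, and its bounds may be
polynomials in real parameters, which enter the formula after rounding. For
linear bounds and integer parameters the formula belongs to Presburger
arithmetic. In dense time the same argument works for integer parameters. For
dense time, real parameters and no further clocks, a change of time scale
gives a semialgebraic description.
\end{abstract}

\section{Introduction}

The correctness of an embedded controller depends on delays and time-outs
that are often fixed late in its design. \emph{Timed automata} (TAs)
\cite{AD94} can check one choice of these numbers at a time. \emph{Parametric
timed automata} (PTAs) \cite{AHV93} leave the numbers unknown. The designer
can then ask for the \emph{feasible region}, the set of all choices under
which a given property holds. Computing a description of this set is the
\emph{parameter synthesis problem}.

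\subsection{Decidable classes of parametric timed automata}

A clock is \emph{parametric} if it is compared with a parameter in the
automaton or in the property, and \emph{concrete} otherwise. With three
parametric clocks, even emptiness of the feasible region is undecidable
\cite{AHV93}. A recent preprint shows this for two clocks and two parameters
\cite{TW26}. See \cite{And19} for a survey.

Dai et al.\ \cite[Theorems 3 and 4, Corollaries 1 and 2]{Dai18} state that
synthesis is solvable for one parametric clock and any number of parameters
in two settings:
\begin{itemize}
\item polynomial expressions, real parameters and no concrete clocks;
\item linear expressions, integer parameters and any number of concrete clocks.
\end{itemize}
Both are announced for discrete time. The argument for the first combines
cylindrical algebraic decomposition with an analysis of syntactic runs. It
chooses midpoints of intervals, so it is an argument about dense time. The
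second is stated without proof.

\subsubsection{Contribution}
We prove both statements, in both time domains (Table~\ref{tab:results}). In
discrete time a single argument covers the two settings, and it cites no
other result. The bounds on the parametric clock cut the time axis into gaps.
The effect of a run between two resets of that clock is a product of powers
of finite relations, and the exponents are the lengths of the gaps. Such
powers are ultimately periodic. So finitely many cases remain, and each is a
reachability question in a finite graph.

\begin{table}
\centering
\caption{Results for one parametric clock and any number of parameters. Here
$\TT$ is the time domain and $\PP$ the parameter domain.}
\label{tab:results}
\small
\begin{tabular}{|c|c|c|c|l|c|}
\hline
$\TT$ & $\PP$ & Expressions & Concrete clocks & Computed description & Theorem\\
\hline
$\NN$   & $\RR$ & polynomial & any  & formula with rounding & \ref{thm:main}\\
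$\RR^+$ & $\RR$ & polynomial & none & semialgebraic         & \ref{thm:dense}\\
$\NN$   & $\ZZ$ & linear     & any  & Presburger            & \ref{thm:linear}\\
$\RR^+$ & $\ZZ$ & linear     & any  & Presburger            & \ref{thm:denseint}\\
\hline
\end{tabular}
\end{table}

The rounding and the congruences in these descriptions cannot be avoided
(Example~\ref{ex:shape}). Emptiness is decidable in the last three rows and
undecidable in the first (Remark~\ref{rem:hilbert}). We make no claim about
optimal complexity.

\subsubsection{Related work}
What we contribute is the proof. Its ingredients are classical, and the
results for linear expressions are known in substance. Alur, Henzinger and
Vardi \cite{AHV93} compute the feasible region for discrete time and natural
parameters by manipulating arithmetic formulas. The idea of moving concrete
clocks into the finite control is theirs. Bruy\`ere and Raskin \cite{BR07}
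obtain Presburger descriptions for a fragment of parametric TCTL. Bundala and
Ouaknine \cite{BO17} improve the complexity of emptiness through parametric
one-counter machines. Ordering the parameters and using periodicity between
them are recurring devices in this line of work.

Closest in spirit are Bollig, Quaas and Sangnier \cite{BQS19}, who encode a
valuation as a word read by an alternating two-way automaton. Our counter can
only climb or return to zero, so a product of relations takes the place of
that automaton. Summarizing excursions by a finite table goes back to
Shepherdson \cite{She59}. The saving over the earlier proofs comes from
classifying the gaps \emph{before} composing runs across resets. Every
transitive closure is then that of an explicit relation on a finite set. We
need no closure operations on formulas, no theory of counter machines and no
two-way automata.

For a single clock in dense time, Miller \cite{Mil00} determines the
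complexity of emptiness, and Andr\'e, Lime and Markey \cite{ALM20} show that
the parametric zone graph is finite when the expressions are linear. That a
single clock sees only the order of its bounds is a standard observation
(compare \cite{LMS04}); Theorem~\ref{thm:dense} is a direct use of it. Bene\v{s}
et al.\ \cite{BBLS15} reduce dense time with integer parameters and concrete
clocks to \cite{AHV93} by a corner-point abstraction. We borrow their clock
for the fractional part, but ordinary regions \cite{AD94} suffice for us.
Dense time, rational parameters and concrete clocks together make emptiness
undecidable \cite{Mil00}. Neither the results table of \cite{Dai18} nor ours
includes that combination.

\subsubsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:one} proves the main
theorem for polynomial expressions. Section~\ref{sec:lin} treats linear
expressions and integer parameters.

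\section{Parametric Timed Automata}
\label{sec:pre}

We use the model of \cite{Dai18}, including diagonal constraints and updates
to nonzero constants.

\subsection{Preliminaries}

The time domain $\TT$ is $\NN=\{0,1,\dots\}$ (discrete time) or
$\RR^+=[0,\infty)$ (dense time). The parameter domain is a set
$\PP\subseteq\RR$. Let $X$ be a finite set of clocks and
$P=\{p_1,\dots,p_m\}$ a set of parameters. Put $X_0=X\cup\{0\}$, where $0$ is
a dummy clock whose value is always zero.

A \emph{parameter valuation} is a point $\gamma\in\PP^m$, and a \emph{clock
valuation} is a map $\omega:X\to\TT$. The valuation $\omega+d$ adds $d$ to
every clock in $X$. An \emph{update set} $u$ consists of assignments $y:=b$
with $b\in\NN$, at most one for each clock, and $\omega[u]$ is the result of
applying them.

\begin{definition}[Constraints]
An \emph{expression} is a polynomial in $\ZZ[P]$. It is \emph{linear} if its
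degree is at most one. An \emph{atom} has the form $y-z\prec e$, where
$y,z\in X_0$ are distinct, ${\prec}\in\{<,\le\}$ and $e$ is an expression. The
atom is \emph{concrete} if $e$ is constant and \emph{parametric} otherwise. A
\emph{simple constraint} is a finite conjunction of atoms.
\end{definition}

An equality is a conjunction of two atoms. Comparisons with $\infty$, which
\cite{Dai18} permits, have a fixed truth value and can be removed.

For relations on a set, juxtaposition denotes composition from left to right,
and $T^0$ is the identity. We write $T^{<d}=\bigcup_{0\le n<d}T^n$. Thus
$T^{<0}=\emptyset$, and $T^{<\infty}$ is the reflexive transitive closure
$T^*$.

\subsection{Parametric timed automata and their semantics}

\begin{definition}[PTA]
A PTA is a tuple $\TA=(\Sigma,Q,q_0,I,\rightarrow)$. It has finite sets
$\Sigma$ of actions and $Q$ of locations, an initial location $q_0$, and a
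simple constraint $I_q$, the \emph{invariant}, for each location $q$. It has
finitely many transitions $(q,g,a,u,q')$, where the \emph{guard} $g$ is a
simple constraint, $a\in\Sigma$ and $u$ is an update set.
\end{definition}

Fix $\gamma$. The states of the transition system $\TA[\gamma]$ are the pairs
$(q,\omega)$ that satisfy $I_q$. The initial state is $(q_0,\mathbf{0})$,
provided that this pair is a state. A \emph{delay} $d\in\TT$ leads from a
state $(q,\omega)$ to a state $(q,\omega+d)$. A transition $(q,g,a,u,q')$
leads from a state $(q,\omega)$ satisfying $g$ to a state $(q',\omega[u])$.
Invariants are convex, so they hold throughout every delay.

\subsection{The synthesis problem}

A \emph{state property} $\phi$ is a Boolean combination of atoms and
locations. A \emph{system property} $\psi$ is either $\exists\Diamond\phi$
(some reachable state satisfies $\phi$) or $\forall\Box\phi$ (all reachable
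states do).

\begin{problem}[Parameter synthesis]
Given $\TA$ and $\psi$, compute a quantifier-free formula that defines
$\Gamma(\TA,\psi)=\{\gamma\in\PP^m\mid\TA[\gamma]\models\psi\}$.
\end{problem}

We say that $(\TA,\psi)$ has \emph{one parametric clock} $x$ if every
parametric atom of $\TA$ or $\psi$ has the form $x\prec e$ or $-x\prec e$.
The atoms of the property count, as they do in \cite{Dai18}, where the
property is encoded into the invariants. Concrete atoms are unrestricted and
may involve $x$.

\begin{example}\label{ex:shape}
Let $\TA$ have one location with invariant $\mathit{true}$, and one clock
$x$. For $\TT=\NN$ and $\PP=\RR$, the region of $\exists\Diamond(x=p)$ is
$\NN$. Now add a concrete clock $y$ and a loop with guard $y=2$ and update
$y:=0$. For $\PP=\ZZ$ and either time domain, the region of
$\exists\Diamond(x=p\wedge y=0)$ is $2\NN$. Neither region is defined within
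$\PP$ by a Boolean combination of polynomial inequalities.
\end{example}

\section{Parametric timed automata with one parametric clock}
\label{sec:one}

Fix $(\TA,\psi)$ with one parametric clock $x$. Until
Corollary~\ref{cor:box} we take $\TT=\NN$ and $\psi=\exists\Diamond\phi$. The
proof has three steps.
\begin{enumerate}
\item Make every update a reset to zero, and express the parametric atoms by
tests $x\ge t_i$ with $t_i\in\NN$.
\item Keep the value of $x$ in a counter and everything else in a finite
control.
\item Write the effect of a run between two resets of $x$ as a product of
powers of relations, and apply the pigeonhole principle.
\end{enumerate}

\subsection{Reducing updates to resets and bounds to thresholds}

\begin{lemma}\label{lem:zero}
In either time domain we may assume that every update has the form $y:=0$.
The reduction keeps the clocks and changes expressions only by integer
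constants.
\end{lemma}
\begin{proof}
Use locations $(q,\beta)$, where $\beta(y)$ records the constant last
assigned to the clock $y$, initially $0$. There are finitely many of these.
Replace each clock $y$ by $y+\beta(y)$ in the invariant of $(q,\beta)$, in the
guards leaving it, and in $\phi$ as evaluated there. (So $\phi$ becomes a
disjunction over the new locations.) Replace each update $y:=b$ by $y:=0$ and
record $b$ in the target location. The map
$((q,\beta),\omega)\mapsto(q,\omega+\beta)$ sends the new runs onto the old
ones and preserves $\phi$. \qed
\end{proof}

Up to negation, an atom whose only clock is $x$ says $x\ge f$ or $x>f$ for an
expression $f$. Call these expressions $f_1,\dots,f_r$ the \emph{bounds}. For
$x\in\NN$,
\[
x\ge f\iff x\ge\max(0,\lceil f\rceil),\qquad
x>f\iff x\ge\max(0,\lfloor f\rfloor+1).
\]
List the $k=2r$ terms $\max(0,\lceil f_i\rceil)$ and
$\max(0,\lfloor f_i\rfloor+1)$ as $t_1,\dots,t_k$, and put $t_0=0$. These
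\emph{thresholds} are functions of $\gamma$ with values in $\NN$. When $x$
has value $n$, the truth of every parametric atom is determined by
\[
J(n)=\{i\in\{1,\dots,k\}\mid t_i\le n\}.
\]

\subsection{Moving the clocks into a finite control}

\begin{lemma}\label{lem:control}
One can compute a finite set $S$, distinct elements $s_0,\acc\in S$, and
relations $K_J,U_J,Z_J$ on $S$ for each $J\subseteq\{1,\dots,k\}$, such that
the following holds for every $\gamma$. Consider the graph on $S\times\NN$
with edges
\[
(s,n)\to
\begin{cases}
(s',n)   & \text{if } (s,s')\in K_{J(n)} \quad\text{(keep)},\\
(s',n+1) & \text{if } (s,s')\in U_{J(n)} \quad\text{(up)},\\
(s',0)   & \text{if } (s,s')\in Z_{J(n)} \quad\text{(zero)}.
\end{cases}
\]
Only $Z$-edges enter $\acc$, and $\TA[\gamma]\models\exists\Diamond\phi$ if
and only if $(s_0,0)$ reaches $(\acc,0)$.
\end{lemma}
\begin{proof}
Define \emph{steps} on all pairs $(q,\omega)$. A pair that violates $I_q$ has
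none. Any other pair may tick to $(q,\omega+1)$, may take a transition whose
guard holds, and may go to $\acc$ if it satisfies $\phi$. By convexity every
delay splits into ticks. Hence $\TA[\gamma]\models\exists\Diamond\phi$ exactly
when steps lead from $(q_0,\mathbf{0})$ to $\acc$.

Let the integer $C\ge1$ exceed the absolute value of every constant in a
concrete atom. The \emph{control} of $(q,\omega)$ is $(q,D)$, where $D(y,z)$
is $\omega(y)-\omega(z)$ clipped to $[-C,C]$, for $y,z\in X_0$. Let $S$
consist of $\acc$ and all pairs of a location and an $X_0\times X_0$ integer
matrix with entries in $[-C,C]$. Let $s_0$ be the control of
$(q_0,\mathbf{0})$.

The control decides the concrete atoms and $J(\omega(x))$ decides the
parametric ones, so together they tell which steps are available. The control
after a step is computed from the control before it:
\begin{itemize}
\item a tick changes only the entries $D(y,0)=-D(0,y)$ for $y\in X$, and the
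new $D(y,0)$ is $\min(D(y,0)+1,C)$;
\item after a transition the new $D(y,z)$ is the old $D(\bar y,\bar z)$, where
$\bar y=0$ if $y$ is reset and $\bar y=y$ otherwise.
\end{itemize}
Use these rules to define $U_J$ from the ticks, $K_J$ from the transitions
that do not reset $x$, and $Z_J$ from the other transitions and the steps to
$\acc$. The steps leaving a pair $(q,\omega)$ with control $s$ then
correspond exactly to the edges leaving $(s,\omega(x))$. By induction on
their length, the paths correspond too. \qed
\end{proof}

\subsection{Runs between two resets}

Given $\gamma$, choose a permutation $\pi$ of $\{0,\dots,k\}$ with $\pi(0)=0$
and $t_{\pi(0)}\le t_{\pi(1)}\le\dots\le t_{\pi(k)}$. The \emph{gaps} have
lengths $d_j=t_{\pi(j+1)}-t_{\pi(j)}$ for $0\le j<k$, and $d_k=\infty$. On the
$j$-th gap, that is for $t_{\pi(j)}\le n<t_{\pi(j)}+d_j$, the set $J(n)$
equals $J_j=\{\pi(1),\dots,\pi(j)\}$. Put
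\[
T_j=K_{J_j}^*U_{J_j},\qquad E_j=K_{J_j}^*Z_{J_j}.
\]
So $T_j$ describes the ways to climb by one from a counter value in that gap,
and $E_j$ the ways to leave such a value by a $Z$-edge. Both depend on
$\gamma$ only through $\pi$. For $d=(d_0,\dots,d_{k-1})$ define
\begin{equation}\label{eq:round}
R_\pi(d)=\bigcup_{j=0}^{k}\;T_0^{d_0}\cdots T_{j-1}^{d_{j-1}}\;T_j^{<d_j}\;E_j .
\end{equation}

\begin{lemma}\label{lem:round}
$\TA[\gamma]\models\exists\Diamond\phi$ if and only if
$(s_0,\acc)\in R_\pi(d)^*$.
\end{lemma}
\begin{proof}
A \emph{round} is a path from some $(s,0)$ to some $(s',0)$ whose last edge,
and no other, is a $Z$-edge. A path from $(s_0,0)$ to $(\acc,0)$ is a sequence
of rounds. During a round the counter climbs by unit steps until the
$Z$-edge is taken, say in the $j$-th gap. The round therefore crosses each gap
$i<j$ by $T_i^{d_i}$, climbs fewer than $d_j$ further units by $T_j$, and ends
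by $E_j$. Conversely, every such product unfolds into a round. So $R_\pi(d)$
is the set of pairs $(s,s')$ joined by a round, and
Lemma~\ref{lem:control} gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:period}
Let $L=4^{|S|^2}$ and $N=L!$. For every relation $T$ on $S$ and every
$n\ge N$, we have $T^{n+N}=T^n$ and $T^{<n+N}=T^{<n}$.
\end{lemma}
\begin{proof}
The pair $(T^n,T^{<n})$ takes at most $L$ values, and it determines the next
pair $(T^nT,\;T^{<n}\cup T^n)$. So from index $L$ on, the sequence of pairs
has a period of at most $L$. That period divides $N$. \qed
\end{proof}

\begin{theorem}[Discrete time]\label{thm:main}
Let $\TT=\NN$, $\PP\subseteq\RR$ and $\psi=\exists\Diamond\phi$. Suppose that
$(\TA,\psi)$ has one parametric clock, with polynomial expressions and any
number of parameters and concrete clocks. Then one can compute a definition
of $\Gamma(\TA,\psi)$ as a Boolean combination of conditions
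\[
t_i-t_j\ge c\qquad\text{and}\qquad t_i-t_j\equiv c\pmod N
\qquad(0\le i,j\le k,\ c\in\ZZ).
\]
\end{theorem}
\begin{proof}
Partition $\NN$ into the classes $[c]=\{c\}$ for $0\le c<N$ and
$[c]=c+N\NN$ for $N\le c<2N$. By Lemma~\ref{lem:period}, the relation
(\ref{eq:round}) depends only on $\pi$ and on the classes of
$d_0,\dots,d_{k-1}$. Call $(\pi,c)$, with $c\in\{0,\dots,2N-1\}^k$,
\emph{good} if $(s_0,\acc)\in R_\pi(c)^*$. There are finitely many pairs
$(\pi,c)$, and each is tested by a computation with relations on the finite
set $S$. By Lemma~\ref{lem:round}, $\Gamma(\TA,\psi)$ is defined by
\[
\bigvee_{(\pi,c)\text{ good}}\ \ \bigwedge_{0\le j<k}\
t_{\pi(j+1)}-t_{\pi(j)}\in[c_j].
\]
Here each conjunction already forces $\pi$ to sort the thresholds. Membership
in $[c_j]$ is expressed by conditions of the stated forms. \qed
\end{proof}

\begin{corollary}\label{cor:box}
Theorem~\ref{thm:main} also holds for $\psi=\forall\Box\phi$.
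\end{corollary}
\begin{proof}
$\Gamma(\TA,\forall\Box\phi)$ is the complement of
$\Gamma(\TA,\exists\Diamond\neg\phi)$ in $\PP^m$. \qed
\end{proof}

\begin{remark}\label{rem:hilbert}
For $\TT=\NN$, $\PP=\RR$ and polynomial expressions, no method can also decide
emptiness, even with a single clock. Take a chain of locations
$q_0,\dots,q_m$ whose $i$-th transition has guard $x=p_i$ and resets $x$. For
$e\in\ZZ[P]$, the region of $\exists\Diamond(q_m\wedge x=0\wedge x=e)$ is the
set of zeros of $e$ in $\NN^m$. Whether such a zero exists is undecidable
\cite{Mat93}.
\end{remark}

\subsection{A single clock in dense time}

In dense time and without concrete clocks, the lengths of the gaps play no
role. Say that finite real families $(v_i)$ and $(w_i)$ are \emph{ordered
alike} if $v_i\le v_j\iff w_i\le w_j$ for all $i,j$. In that case linear
interpolation, extended by translations at both ends, gives an increasing
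bijection $h:\RR\to\RR$ with $h(v_i)=w_i$ for all $i$.

\begin{theorem}[Dense time, one clock]\label{thm:dense}
Let $\TT=\RR^+$, $\PP\subseteq\RR$ and $X=\{x\}$, with polynomial expressions
and any number of parameters. Put $f_0=0$. For either form of $\psi$, one can
compute a definition of $\Gamma(\TA,\psi)$ as a Boolean combination of the
inequalities $f_i\le f_j$, $0\le i,j\le r$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:zero}. Call $v\in\{0\}\times\RR^r$ \emph{good} if $\psi$
holds when each bound $f_i$ is replaced by $v_i$. Let $v$ and $w$ be ordered
alike, and take $h$ as above. Then $h(0)=0$, and a clock value $\omega$
compares with $v_i$ as $h(\omega)$ compares with $w_i$. So
$(q,\omega)\mapsto(q,h(\omega))$ preserves the initial state, the resets and
all atoms. Since $h$ is increasing, it also sends delays to delays. The same
holds for $h^{-1}$, so $v$ is good exactly when $w$ is.

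Every $v$ is ordered like some $w\in\{0\}\times\{-r,\dots,r\}^r$. Whether such
a $w$ is good is a reachability question for a TA with integer constants, and
this is decidable \cite{AD94}. The region is defined by the disjunction, over
the good $w$ in this finite set, of the conditions ``$(f_i)$ and $(w_i)$ are
ordered alike''. \qed
\end{proof}

For $\PP=\RR$ or $\PP=\RR^+$ this region is semialgebraic, so its emptiness is
decidable \cite{Tar51}.

\section{Parametric timed automata with linear expressions}
\label{sec:lin}

For integer parameters the rounding disappears, and the second statement of
\cite{Dai18} follows at once.

\begin{theorem}[Linear expressions]\label{thm:linear}
Let $\TT=\NN$ and $\PP=\ZZ$. Suppose that $(\TA,\psi)$ has one parametric
clock, with linear expressions and any number of parameters and concrete
clocks. For either form of $\psi$, one can compute a definition of
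$\Gamma(\TA,\psi)$ as a Boolean combination of linear inequalities and linear
congruences in the parameters.
\end{theorem}
\begin{proof}
Each threshold is now $\max(0,f)$ or $\max(0,f+1)$ with $f$ linear. In the
formula of Theorem~\ref{thm:main} or Corollary~\ref{cor:box}, remove the
maxima by distinguishing cases on the signs of their arguments. \qed
\end{proof}

Emptiness is therefore decidable, as Presburger arithmetic is. The last
theorem is not needed for the statements of \cite{Dai18}. It shows that only
the finite control has to change in dense time.

\begin{theorem}[Dense time, integer parameters]\label{thm:denseint}
For $\PP=\ZZ$, Theorem~\ref{thm:main}, Corollary~\ref{cor:box} and
Theorem~\ref{thm:linear} also hold with $\TT=\RR^+$.
\end{theorem}
\begin{proof}
It suffices to prove Lemma~\ref{lem:control} in this setting, since the later
arguments use nothing else about time. Let the counter be
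$n=\lfloor\omega(x)\rfloor$. Add a clock $\hat x$, reset whenever $x$ is, that
holds the fractional part of $x$. Each bound $f$ has an integer value, so
\[
x\ge f\iff n\ge f,\qquad
x>f\iff n\ge f+1\ \vee\ (n\ge f\wedge\hat x>0).
\]
Replace the ticks by two kinds of steps. A delay after which $\hat x<1$ keeps
$n$ and contributes to $K_J$. A delay after which $\hat x=1$, followed by
$\hat x:=0$, increments $n$ and contributes to $U_J$. By convexity, every
delay splits into such steps.

Let $Y=X_0\cup\{\hat x\}$. The control now consists of the location and the
truth values of all constraints $y-z\prec c$ with $y,z\in Y$, $c\in\ZZ$ and
$|c|\le C$. As before, the control and $J(n)$ decide every atom, and the
control determines the control after a reset.

It remains to match delays. Let $\omega,\omega'$ be any two valuations with
the same control. Then the families $(c-\omega(y))$ and $(c-\omega'(y))$,
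indexed by $y\in Y$ and $c\in\{0,\dots,C\}$, are ordered alike. Take an
increasing bijection $h$ that maps the first to the second. The index $y=0$,
$c=0$ gives $h(0)=0$. For every delay $\delta\ge0$, every $y\ne0$ and every
$c\in\{0,\dots,C\}$, the number $\omega(y)+\delta$ compares with $c$ as
$\omega'(y)+h(\delta)$ does. Comparisons of a clock with a negative constant
are trivial, and differences of clocks do not change. So $\omega+\delta$ and
$\omega'+h(\delta)$ have the same control. In particular they agree on
$\hat x<1$ and on $\hat x=1$.

Hence the controls reachable by one step of each kind depend only on the
current control and on $J(n)$. Whether a delay joins two given controls is the
satisfiability of finitely many linear inequalities over $\RR$. The relations
$K_J,U_J,Z_J$ are therefore computable, and paths correspond as in
Lemma~\ref{lem:control}. \qed
\end{proof}

\end{document}
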